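# THE SIMULATION COST OF MATCHING UNDER STRONG GAUSSIAN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Summary**

The Minimum Matching Distance Estimate (MMDE) of Yatracos (2021) is the parameter whose simulated sample is nearest to the data in Kolmogorov distance. Its known error bounds contain the error of the empirical c.d.f. We show that under strong dependence this can be pessimistic by a power of $n$, and we find the correct rate.

The observations are $Q_\theta(Z_1),\dots,Q_\theta(Z_n)$, $\theta\in[0,1]^m$. The $Z_i$ are Gaussian and either have long memory with exponent $D\in(0,1)$, $1/D$ not an integer, or are equicorrelated ($D=0$). The increasing maps $Q_\theta$ satisfy smoothness, identifiability and transversality conditions, which hold for the $g$-and-$k$ model with $b,g,k>0$. Put $p=\lfloor1/D\rfloor$ ($p=1$ if $D=0$) and $\kappa=\sum_{j\le p}(1-jD)$. With $N\le n^{(m+\kappa)/2}$ independent simulated samples, one at each point of a regular grid, the error of the MMDE has order
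$$\max_{0\le l\le p}\big(N\,n^{Dl(l+1)/4}\big)^{-1/(m+l)} .$$
No other discretization fixed in advance gives it a smaller worst-case order. Hence order $n^{(m+\kappa)/2}$ samples are necessary and sufficient for the MMDE to reach $n^{-1/2}$. In the $g$-and-$k$ model no estimate is uniformly faster, while the Minimum Distance Estimate computed with the exact c.d.fs has error at least of order $n^{-D/2}$, and is inconsistent when $D=0$.

*Some key words:* Data-Generating Experiment; $g$-and-$k$ model; Hermite expansion; Long memory; Lower bounds; Minimum Matching Distance Estimate

## 1 Introduction

In a Data-Generating Experiment (DGE), a sample $\mathbf X(\theta)$ of size $n$ is observed. The sampler can be run at any input, but the c.d.f. $F_\theta$ of an observation cannot be computed. Yatracos (2021) proposed to draw independent samples at $N$ inputs and keep the input whose empirical c.d.f. is nearest to that of the data. For i.i.d. observations and $\theta\in R^m$ he obtained for this estimate, the MMDE, the upper rate $\sqrt{\ln n/n}$. He indicated extensions to dependent observations (his Remark 7.1) and reported a successful simulation with correlated $g$-and-$k$ data (his Example 6.5).

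That analysis treats the MMDE as a noisy version of the Minimum Distance Estimate (MDE) of Wolfowitz (1957). Each empirical c.d.f. is replaced by its expectation, and the difference enters the bound. When Gaussian correlations decay like $k^{-D}$, $0<D<1$, this difference has order $n^{-D/2}$. When they are constant it does not tend to zero.

We show that the MMDE need not pay this price. For the Gaussian-driven experiments of Section 2, under assumptions $(\mathcal B1)$–$(\mathcal B3)$ of Section 5:

a) With $N\le N_*=n^{(m+\kappa)/2}$ samples, one at each point of a regular grid, the MMDE attains the rate in the Summary, without a logarithmic factor (Proposition 5.1).

b) For $N\le N_*$, this rate is a lower bound for the MMDE with *every* choice of $N$ inputs fixed in advance, even on average over $\theta$ (Proposition 5.2). The dependence therefore costs exactly $\kappa$ extra dimensions in the search for an $n^{-1/2}$-match.

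c) Under long memory, at interior points where the median of $F_\theta$ has non-zero gradient, the MDE cannot improve on $n^{-D/2}$. Neither can matching with common random numbers (Proposition 5.3).

The independence of the simulated samples is thus the source of the gain. The leading fluctuations of a strongly dependent empirical c.d.f. lie in $p$ directions. Independent samples explore these directions, and the winning sample reproduces the fluctuations of the data along with its parameter. The user need not know $D$, $p$ or the directions.

The closest earlier work is Lawless *et al.* (2023). They study the posterior of Approximate Bayesian Computation (ABC) for a finite vector of summaries, some of which converge slowly or not at all, provided that the others are fast and identify $\theta$. Their acceptance probability has the product form that appears in (3) below, and they assume the necessary small-ball and conditional tail estimates. Here *every* value of the empirical c.d.f. is slow. The fast combinations are hidden and depend on $\theta$, the probability estimates are proved, and the lower bound covers all discretizations.

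Discrepancy-based methods for dependent data are also studied by Legramanti *et al.* (2025), through concentration of the empirical law, and by Alquier *et al.* (2026). Angelini (2026) filters long-memory data before minimizing a Kolmogorov distance.

The expansion of the empirical c.d.f. that we use is due to Dehling and Taqqu (1989), Ho and Hsing (1996) and Wu (2003). That sums of high Hermite rank have root-$n$ fluctuations is the theorem of Breuer and Major (1983). The subject here is whether plain matching exploits this fact, and at what cost. Our counting arguments adapt those of nearest neighbour theory (Cover and Hart, 1967; Györfi *et al.*, 2002; for ABC, Biau *et al.*, 2015). The main technical step is a conditional bound on the joint density of Hermite sums of several orders, uniform in $n$. Densities for the limiting Hermite processes are studied by Loosveldt *et al.* (2025) and Moldavskaya (2026).

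Sections 2 and 3 describe the experiments and the estimates. The $g$-and-$k$ model is treated in Section 4. The rates are stated in Section 5 and proved in Section 6.

## 2 Data-Generating Experiments with Strong Dependence

Let $\Theta=[0,1]^m$. The maximum norm of vectors is $|\cdot|$ and the supremum norm of functions on $R$ is $\|\cdot\|$, so that $d_K(F,G)=\|F-G\|$. The standard normal c.d.f. and density are $\Phi$ and $\phi$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, $N$, $\theta$ or the chosen inputs, except where $\theta$ is fixed.

**Definition 2.1** *Let $Q_\theta$ be an increasing bijection of $R$ with inverse $\psi_\theta$. The sample is $\mathbf X(\theta)=(Q_\theta(Z_1),\dots,Q_\theta(Z_n))$, so $F_\theta=\Phi\circ\psi_\theta$. The vector $\mathbf Z$ is centered Gaussian with unit variances and covariance matrix $\Sigma$, of one of two kinds.*

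*(L) Long memory. $\mathbf Z$ is a segment of a stationary sequence whose covariance $\gamma(k)=\int_{-\pi}^{\pi}e^{\mathrm ik\lambda}f(\lambda)d\lambda$ satisfies*
$$|\gamma(k)|\le C(1+|k|)^{-D},\qquad f(\lambda)\ge c|\lambda|^{D-1},$$
*where $0<D<1$ and $1/D$ is not an integer. Put $p=\lfloor1/D\rfloor$ and $\tau=p+1$.*

*(E) Equicorrelation. $Z_i=S+\sigma\xi_i$, where $0<\sigma<1$, $S\sim N(0,1-\sigma^2)$ and $\xi_i\sim N(0,1)$ are independent. Put $D=0$ and $p=\tau=1$.*

*Each run of the sampler uses an independent copy of $\mathbf Z$.*

The bounds in (L) hold for fractional Gaussian noise with Hurst index $1-D/2$ and for the FARIMA$(0,(1-D)/2,0)$ sequence.

Let $H_j$ be the monic Hermite polynomials and $J_j=(-1)^j\Phi^{(j)}/j!=-\phi H_{j-1}/j!$. In case (L) define $S=(S_1,\dots,S_p)$ and $G_s$, $s\in R^p$, by
$$S_j=\frac1n\sum_{i=1}^nH_j(Z_i),\qquad G_s=\Phi+\sum_{j=1}^ps_jJ_j .$$
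In case (E) let $G_s(z)=\Phi((z-s)/\sigma)$. In both cases put $\mathcal R=\hat F_{\mathbf Z}-G_S$, where $\hat F$ denotes the empirical c.d.f., and $M(\theta,s)=G_s\circ\psi_\theta$. Then
$$\hat F_{\mathbf X(\theta)}=M(\theta,S)+\mathcal R\circ\psi_\theta ,\tag{1}$$
and the law of $(S,\mathcal R)$ does not depend on $\theta$.

## 3 The Minimum Distance and Minimum Matching Distance Methods

The MDE, $\hat\theta_{MDE}$, minimizes $d_K(F_{\theta^*},\hat F_{\mathbf X})$ over $\theta^*\in\Theta$. It is not available in a DGE and serves as a benchmark.

**Definition 3.1** *A* design *is a non-random list $\theta^*_1,\dots,\theta^*_N\in\Theta$, with repetitions allowed. One sample $\mathbf X_i^*$ is drawn at each $\theta_i^*$, and*
$$d_i=d_K(\hat F_{\mathbf X_i^*},\hat F_{\mathbf X}).$$
*The estimate $\hat\theta_{MMDE}$ is a $\theta_i^*$ with smallest $d_i$, ties being broken by any measurable rule. The design is* regular with mesh $a_n$ *if $\Theta$ is divided in cubes of side $a_n$ and each center is used $N_{rep}$ times. Then $N=N_{rep}\,a_n^{-m}$.*

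Write $\nu_\theta(u)$ for the number of $i$ with $|\theta_i^*-\theta|\le u$, and put
$$V(u)=\prod_{j=1}^p\min(1,u\,n^{jD/2}).$$
This function is non-decreasing, and
$$V(tu)\le t^pV(u)\ \ (t\ge1),\qquad V(n^{-1/2})=n^{-\kappa/2},\qquad \kappa=\sum_{j=1}^p(1-jD).\tag{2}$$

The rate can be guessed from (1). The variable $S_j$ has size $n^{-jD/2}$, so two copies of $S$ agree within $u$ with probability about $V(u)$. About $Nu^m$ inputs are within $u$ of $\theta$. One therefore expects the error to be the solution $\epsilon=\epsilon_n(N)$ of
$$N\epsilon^mV(\epsilon)=1 .\tag{3}$$
Since $V(u)=\min_{0\le l\le p}u^ln^{Dl(l+1)/4}$, this solution is
$$\epsilon_n(N)=\max_{0\le l\le p}\big(N\,n^{Dl(l+1)/4}\big)^{-1/(m+l)} .$$
It decreases in $N$ and equals $n^{-1/2}$ at $N_*=n^{(m+\kappa)/2}$. By (2),
$$Nu^mV(u)\le\frac N{N_*}(u\sqrt n)^{m+p},\qquad u\ge n^{-1/2}.\tag{4}$$

## 4 Applications

**Example 4.1** The $g$-and-$k$ model (Haynes *et al.*, 1997), with the customary constant $.8$, is
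$$Q_\theta(z)=a+b\,[1+.8\tanh(gz/2)]\,(1+z^2)^kz,\qquad\theta=(a,b,g,k).$$
Let $\theta$ range over a non-degenerate compact box on which $b,g,k>0$, rescaled to $[0,1]^4$. Example 6.5 of Yatracos (2021) uses the box $[2,5]^4$ and normal variables with covariance $.5$. Taking this to be the covariance of every pair, it is case (E).

**Proposition 4.1** *In cases (L) and (E), the model of Example 4.1 satisfies $(\mathcal B1)$–$(\mathcal B3)$, $(\mathcal L)$, and the additional conditions of Propositions 5.3 and 5.4.*

Table 1 lists the consequences. Its middle column uses the mesh $n^{-1/2}$ of Yatracos (2021, Example 7.1), with $N_{rep}=1$.

| Dependence | Lower bound for the MDE | Exact order for the MMDE, $N=n^2$ | Order of $N$ giving $n^{-1/2}$ |
|---|---|---|---|
| (L), $D=.6$ | $n^{-3/10}$ | $n^{-23/50}$ | $n^{11/5}$ |
| (L), $D=.4$ | $n^{-1/5}$ | $n^{-13/30}$ | $n^{12/5}$ |
| (E) | inconsistent | $n^{-2/5}$ | $n^{5/2}$ |

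Table 1: Rates for the four parameters of the $g$-and-$k$ model.

## 5 Rates of Convergence

### 5.1 Assumptions

Put $v_\theta(z)=\nabla_\theta Q_\theta(z)/Q_\theta'(z)\in R^m$, where the prime denotes the derivative in $z$.

$(\mathcal B1)$ *Smoothness.* $(\theta,z)\mapsto Q_\theta(z)$ is $C^1$ on a neighborhood of $\Theta\times R$, $Q_\theta'>0$, and $|v_\theta(z)|\le C(1+|z|)^C$.

$(\mathcal B2)$ *Identifiability.* $Q_\theta=Q_{\theta'}$ implies $\theta=\theta'$. In case (E), $Q_\theta(\cdot+t)=Q_{\theta'}$ implies $t=0$ and $\theta=\theta'$.

$(\mathcal B3)$ *Transversality.* If $\theta\in\Theta$, $e\in R^m$ and $z\mapsto e\cdot v_\theta(z)$ is a polynomial of degree at most $p-1$, possibly zero, then $e=0$.

The next condition is used only for the benchmarks.

$(\mathcal L)$ *Location.* $Q_{\theta+te_1}=Q_\theta+\beta t$ for a constant $\beta>0$, with $e_1$ the first coordinate vector.

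### 5.2 Upper bound for the MMDE

**Proposition 5.1** *Assume $(\mathcal B1)$–$(\mathcal B3)$ and let $A,\alpha>0$. There are $K$ and $n_0$ such that, for $n\ge n_0$ and every regular design with $N\le n^A$,*
$$\sup_{\theta\in\Theta}P_\theta\big[|\hat\theta_{MMDE}-\theta|>Kr_n\big]\le\alpha,\qquad r_n=\max\Big\{a_n,\ \epsilon_n(N),\ \frac{[\ln(e+N/N_*)]^{\tau/2}}{\sqrt n}\Big\}.$$
*If $N_{rep}=1$ and $N\le N_*$, then $r_n$ has order $\epsilon_n(N)$.*

### 5.3 Lower bounds

**Proposition 5.2** *Assume $(\mathcal B1)$–$(\mathcal B3)$ and let $\alpha>0$. There are $\eta>0$ and $n_0$ such that, for $n\ge n_0$ and every design, regular or not, with $N\le N_*$,*
$$\int_\Theta P_\theta\big[|\hat\theta_{MMDE}-\theta|\le\eta\,\epsilon_n(N)\big]\,d\theta\le\alpha .$$

**Corollary 5.1** *Assume $(\mathcal B1)$–$(\mathcal B3)$. With a regular design, $N_{rep}=1$ and $N$ of order $N_*$, the sequence $\sqrt n\,|\hat\theta_{MMDE}-\theta|$ is bounded in probability, uniformly in $\theta$. No sequence of designs with $N=o(N_*)$ has this property.*

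In simulation-based estimation it is customary to use the same random numbers for all inputs (Pakes and Pollard, 1989). Let $\hat\theta_{CRN}$ minimize the matching distance over all $\theta^*\in\Theta$ when every simulated sample is computed from one copy $\mathbf Z^*$.

**Proposition 5.3** *Assume $(\mathcal B1)$ and let $\theta$ be interior to $\Theta$.*

*a) In case (L), if $v_\theta(0)\ne0$, then for $\tilde\theta=\hat\theta_{MDE}$ and for $\tilde\theta=\hat\theta_{CRN}$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P_\theta\big[|\tilde\theta-\theta|\le\eta n^{-D/2}\big]=0 .$$

*b) In case (E), under $(\mathcal L)$, $\hat\theta_{MDE}$ is not consistent at $\theta$.*

**Proposition 5.4** *Assume $(\mathcal B1)$ and $(\mathcal L)$. Suppose that at some interior point $Q_\theta$ is $C^2$, $\inf Q_\theta'>0$ and $Q_\theta''/Q_\theta'$ is bounded. There is $\eta>0$ such that, for large $n$, every estimate $\tilde\theta$ satisfies*
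$$\sup_{\theta\in\Theta}P_\theta\big[|\tilde\theta-\theta|\ge\eta n^{-1/2}\big]\ge1/4 ,$$
*even if it uses the model and any number of simulations.*

**Remark 5.1** $(\mathcal B3)$ cannot be omitted. For $Q_\theta(z)=\theta+z$ in case (L), inequality (9) below gives $\mathbf 1^T\Sigma^{-1}\mathbf 1\le Cn^D$. The two-point argument then shows that no estimate is uniformly faster than $n^{-D/2}$.

**Remark 5.2** Proposition 5.2 concerns the MMDE. It does not cover inputs chosen after seeing the data, or regression adjustments of the output. We do not claim that the logarithm in Proposition 5.1, which matters only when $N/N_*\to\infty$, is sharp.

## 6 Appendix

We write $\|\cdot\|_q$ for the $L^q(P)$-norm. Three known results are collected first.

**Proposition 6.1**

*a) (Pisier, 1986, Theorem 2.2) Let $Y,Y'$ be independent copies of a centered Gaussian vector in $R^n$. Let $\Psi$ be a $C^1$ map into a separable Hilbert space $\mathcal H$, with $\Psi$ and $\Psi'$ of polynomial growth. For $q\ge1$,*
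$$E\|\Psi(Y)-E\Psi(Y)\|_{\mathcal H}^q\le(\pi/2)^qE\|\Psi'(Y)Y'\|_{\mathcal H}^q .$$

*b) (Hypercontractivity; Janson, 1997, Chapter 5) If $W$ is a polynomial of degree at most $j$ in jointly Gaussian variables and $q\ge2$, then $\|W\|_q\le(q-1)^{j/2}\|W\|_2$. By Minkowski's inequality the same holds for $\|W\|_{\mathcal H}$ when the coefficients are in $\mathcal H$.*

*c) (van der Corput; Stein and Wainger, 2001, Proposition 2.1) For $P(t)=b_1t+\dots+b_pt^p$ with real coefficients, $|\int_{-1}^1e^{\mathrm iP(t)}dt|\le C_p|b|^{-1/p}$.*

By scaling, c) gives $|\int_{-T}^Te^{\mathrm iP}|\le C(1+T)|b|^{-1/p}$ for $T>0$. Since $\phi(t)=\int_{|t|}^\infty T\phi(T)\,dT$,
$$\Big|\int e^{\mathrm iP(t)}\phi(t)\,dt\Big|\le C(1+|b|)^{-1/p}.\tag{5}$$

In case (L), $ES_j^2=j!\,n^{-2}\sum_{i,k}\gamma(i-k)^j\le Cn^{-jD}$ for $j\le p$. Hence, by b) in case (L) and directly in case (E),
$$\|S_j\|_q\le C_qn^{-jD/2},\qquad j\le p,\ q\ge2 .\tag{6}$$

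**Lemma 6.1** *In case (L), for $B\subseteq\{1,\dots,n\}$ let*
$$\mathcal R_B(z)=\frac1n\sum_{i\in B}\Big[1\{Z_i\le z\}-\Phi(z)-\sum_{j=1}^pJ_j(z)H_j(Z_i)\Big].$$
*Then $P[\sqrt n\,\|\mathcal R_B\|\ge t]\le C\exp(-ct^{2/\tau})$ for all $t\ge0$.*

**Proof of Lemma 6.1:** By Markov's inequality it suffices to prove
$$\big\|\,\|\mathcal R_B\|\,\big\|_q\le Cq^{\tau/2}n^{-1/2},\qquad q\ge2 .\tag{7}$$
Since $f$ is bounded below, $\Sigma\succeq\sigma^2I$ for some $\sigma\in(0,1)$ not depending on $n$. We may therefore write $Z_i=Y_i+\sigma\xi_i$, with $Y$ centered Gaussian and the $\xi_i$ i.i.d. standard normal, independent of $Y$. Given $Y$, the $Z_i$ are independent.

Consider first $\mathcal R_B-E[\mathcal R_B|Y]$. For the indicators, conditional symmetrization bounds the $L^q$-norm of the supremum by $2/n$ times the $L^q$-norm of the maximum absolute value of a simple random walk with $|B|$ steps. By the inequalities of Doob and Khintchine this is at most $C\sqrt{q/n}$. The coefficient of the bounded function $J_j$ is a Gaussian polynomial of degree at most $j$, with second moment at most $j!/n$. Proposition 6.1 b) applies to it. So this part obeys (7).

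Next, $E[\mathcal R_B|Y]=n^{-1}\sum_{i\in B}h(Y_i)$, where
$$h(y)=\Phi\Big(\frac{\cdot-y}\sigma\Big)-\Phi-\sum_{j=1}^pJ_j\,EH_j(y+\sigma\xi_1).$$
This is a smooth map into the Sobolev space $\mathcal H=H^1(R)$, whose norm dominates $\|\cdot\|$. The map and its derivatives have polynomial growth. Since $EH_j(Z_1+t)=t^j$,
$$Eh(Y_1+t)=\Phi(\cdot-t)-\Phi-\sum_{j=1}^pJ_jt^j .$$
Differentiating at $t=0$ shows that $Eh^{(k)}(Y_1)=0$ for $0\le k\le p$. Also $h^{(\tau)}(y)=(-\sigma)^{-\tau}\Phi^{(\tau)}((\cdot-y)/\sigma)$, whose $\mathcal H$-norm does not depend on $y$.

Let $Y^1,\dots,Y^\tau$ be independent copies of $Y$, and put
$$W_k=\frac1n\sum_{i\in B}h^{(k)}(Y_i)\,Y_i^1\cdots Y_i^k ,\qquad 0\le k\le\tau .$$
For $k\le p$, $W_k$ has mean zero given $Y^1,\dots,Y^k$, and its derivative in $Y$ along $Y^{k+1}$ is $W_{k+1}$. Applying Proposition 6.1 a) $\tau$ times,
$$E\|W_0\|_{\mathcal H}^q\le(\pi/2)^{\tau q}E\|W_\tau\|_{\mathcal H}^q .$$
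Given $Y$, $W_\tau$ is a Gaussian polynomial of degree $\tau$. Because $|\mathrm{Cov}(Y_i,Y_k)|\le|\gamma(i-k)|$ and $\tau D>1$,
$$E\big[\|W_\tau\|_{\mathcal H}^2\,\big|\,Y\big]\le Cn^{-2}\sum_{i,k\le n}|\gamma(i-k)|^\tau\le C/n .$$
Proposition 6.1 b) now gives (7). □

The next lemma says that a sample cannot compensate for a large remainder by an unusually good agreement in $S$.

**Lemma 6.2** *In cases (L) and (E), for large $n$ and all $s\in R^p$, $0<u\le\infty$, $t\ge0$,*
$$P\big[|S-s|\le u,\ \sqrt n\,\|\mathcal R\|\ge t\big]\le C\,V(u)\exp(-ct^{2/\tau}).\tag{8}$$

**Proof of Lemma 6.2:** In case (E), $\|\mathcal R\|$ is the Kolmogorov statistic of $\xi_1,\dots,\xi_n$. It is independent of $S$, which has a bounded density. So (8) follows from the inequality $P[\sqrt n\|\mathcal R\|>t]\le2e^{-2t^2}$ (Massart, 1990).

Consider case (L). Let $B\subseteq\{1,\dots,n\}$ be an interval. Its indicator has Fourier transform bounded in modulus by $\min(n,\pi/|\lambda|)$. By Parseval's identity and the Cauchy–Schwarz inequality, for $x\in R^n$,
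$$\Big(\sum_{i\in B}x_i\Big)^2\le C\,x^T\Sigma x\int_0^\pi\min(n^2,\lambda^{-2})\lambda^{1-D}d\lambda\le Cn^D\,x^T\Sigma x .\tag{9}$$

Put $L=p^2+2$ and divide $\{1,\dots,n\}$ in intervals $B_1,\dots,B_L$, each with at least $n/(2L)$ points. By (9), $\Sigma\succeq\delta^2\sum_l\mathbf 1_{B_l}\mathbf 1_{B_l}^T$ with $\delta=cn^{-D/2}$. We may therefore write
$$Z_i=U_i+\delta\zeta_l,\qquad i\in B_l,$$
where $\zeta_1,\dots,\zeta_L$ are i.i.d. standard normal, independent of the Gaussian vector $U$. Then
$$\delta^{-j}S_j=\sum_{l=1}^LP_{jl}(\zeta_l),\qquad P_{jl}(y)=\frac{\delta^{-j}}n\sum_{i\in B_l}H_j(U_i+\delta y).$$
Whatever $U$ is, $P_{jl}$ has degree $j$ and leading coefficient $|B_l|/n\ge1/(2L)$.

Fix $l_0\le L$ and $1\le k\le p$, and condition on $(U,\zeta_{l_0})$. For $w\in R^k$, the coefficients of $y,\dots,y^k$ in $\sum_{j\le k}w_jP_{jl}(y)$ form a vector $A_lw$. The matrix $A_l$ is triangular with diagonal entries $|B_l|/n$, so $\det A_l\ge(2L)^{-p}$. By (5), the conditional characteristic function of $(\delta^{-j}S_j)_{j\le k}$ has modulus at most
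$$C\prod_{l\ne l_0}(1+|A_lw|)^{-1/p}.$$
By Hölder's inequality with $L-1$ equal exponents, and a linear change of variables in each factor, its integral over $R^k$ is at most
$$C\int_{R^k}(1+|w|)^{-(L-1)/p}dw .$$
This is finite because $(L-1)/p>p$. Hence the conditional density is bounded by a constant that depends on neither $n$ nor $(U,\zeta_{l_0})$.

Take $k$ to be the number of $j\le p$ with $un^{jD/2}<1$. We obtain
$$P\big[|S-s|\le u\ \big|\ U,\zeta_{l_0}\big]\le CV(u),\tag{10}$$
which is trivial if there is no such $j$.

Finally $\mathcal R=\sum_l\mathcal R_{B_l}$. If $\sqrt n\|\mathcal R\|\ge t$, then $\sqrt n\|\mathcal R_{B_{l_0}}\|\ge t/L$ for some $l_0$. The latter event is determined by $(U,\zeta_{l_0})$. Combine (10) with Lemma 6.1 and sum over $l_0$. □

**Lemma 6.3** *Write $\Delta=\max(|\theta-\theta'|,|s-s'|)$.*

*a) Under $(\mathcal B1)$, $\|M(\theta,s)-M(\theta',s')\|\le C_K\Delta$ whenever $|s|,|s'|\le K$.*

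*b) Under $(\mathcal B1)$–$(\mathcal B3)$,*
$$\|M(\theta,s)-M(\theta',s')\|\ge c_1\min(1,\Delta),\qquad s\in\mathcal S,\ s'\in\mathcal S',\tag{11}$$
*for some $c_1\in(0,1]$ depending on $\mathcal S$. In case (L), $\mathcal S=\mathcal S'$ is a sufficiently small cube centered at $0$. In case (E), $\mathcal S$ is any compact interval and $\mathcal S'=R$.*

**Proof of Lemma 6.3:** a) For fixed $x$, $M(\theta,s)(x)$ is $C^1$ in $(\theta,s)$. With $z=\psi_\theta(x)$, its gradients are $-G_s'(z)v_\theta(z)$ and $\nabla_sG_s(z)$. For bounded $s$ both are bounded, by the Gaussian decay in $z$ and $(\mathcal B1)$.

b) Suppose that (11) fails. Then there are sequences of pairs $(\theta,s)$, $(\theta',s')$ with $\Delta>0$ and
$$\|M(\theta,s)-M(\theta',s')\|/\min(1,\Delta)\to0 .$$
In case (L) we may take $s,s'\to0$. In case (E), $s'$ stays bounded: otherwise $M(\theta',s')(0)$ would approach $0$ or $1$ along a subsequence, which $M(\theta,s)(0)$ cannot do.

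Pass to convergent subsequences. The two limits give the same function $M$, so they coincide by $(\mathcal B2)$. Call the common limit $(\theta_0,s_0)$. Along a further subsequence, $(\theta-\theta',s-s')/\Delta\to(e,t)\ne0$. The difference quotients converge at each $x$, and therefore
$$-G_{s_0}'(z)\,e\cdot v_{\theta_0}(z)+t\cdot\nabla_sG_{s_0}(z)=0\qquad\text{for all }z .$$
In case (L), $s_0=0$ and this reads $e\cdot v_{\theta_0}=-\sum_jt_jH_{j-1}/j!$. In case (E) it reads $e\cdot v_{\theta_0}=-t$. By $(\mathcal B3)$, $e=0$, and then $t=0$. This is a contradiction. □

In the next two lemmas $(\mathcal B1)$–$(\mathcal B3)$ hold, $0<\alpha<1$ and $n$ is large. The constants may depend on $\alpha$. The pair corresponding to $\mathbf X_i^*$ in (1) is $(S^i,\mathcal R^i)$.

**Lemma 6.4** *There is $K$ such that, for every $\theta$, every design and every $u\ge n^{-1/2}$ with $\nu_\theta(u)V(u)\ge1$,*
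$$P_\theta\big[\min_id_i\le Ku\big]\ge1-\alpha .$$

**Proof of Lemma 6.4:** By (6) and (8) there is $K_0$ such that the conditions
$$|S_j|\le K_0n^{-jD/2}\ \ (j\le p),\qquad\|\mathcal R\|\le K_0n^{-1/2}$$
hold with probability at least $1-\alpha/3$. Put $K_1=12K_0/\alpha$. Cut the range allowed for $S_j$ in $\lceil2K_0n^{-jD/2}/(K_1u)\rceil$ equal intervals. This divides the allowed values of $(S,\mathcal R)$ in $J$ cells, with probabilities $\pi_1,\dots,\pi_J$.

Suppose that $(S,\mathcal R)$ and some $(S^i,\mathcal R^i)$ with $|\theta_i^*-\theta|\le u$ are in the same cell. Then (1) and Lemma 6.3 a) give $d_i\le C_{K_0}K_1u+2K_0u$. It remains to bound the probability that this does not happen.

If $J=1$, that probability is at most $2\alpha/3$, since $\nu_\theta(u)\ge1$. If $J>1$, the range of $S_1$, which is the longest, has been cut. Using $\lceil x\rceil\le\max(1,2x)$ in each coordinate,
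$$J\le\frac{4K_0}{K_1V(u)}\le\frac\alpha3\,\nu_\theta(u).$$
All the pairs are i.i.d., so the probability in question is at most
$$\frac\alpha3+\sum_{k=1}^J\pi_k(1-\pi_k)^{\nu_\theta(u)}\le\frac\alpha3+\frac J{\nu_\theta(u)}\le\frac{2\alpha}3 .\qquad\square$$

**Lemma 6.5** *There are $K_0,C_0\ge1$, a sequence $\omega_n$ decreasing faster than every power of $n$, and an event $\mathcal G$ determined by $\mathbf X$, with $P_\theta(\mathcal G)\ge1-\alpha$, such that on $\mathcal G$, for every $i$ and $u\ge K_0n^{-1/2}$:*

*a) $P[d_i\le u\,|\,\mathbf X]\le CV(u)$;*

*b) $P[d_i\le u\,|\,\mathbf X]\le CV(w)\exp\{-c(w\sqrt n)^{2/\tau}\}+\omega_n$, whenever $C_0u\le w\le|\theta_i^*-\theta|$.*

**Proof of Lemma 6.5:** Let $\mathcal G=\{S\in\mathcal S,\ \|\mathcal R\|\le K_0n^{-1/2}\}$. By (6) and (8), it has the required probability if $K_0$ is large and, in case (E), $\mathcal S$ is large. By (6), $P[S^i\notin\mathcal S']$ decreases faster than every power of $n$.

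Put $C_0=4/c_1$ and $\Delta_i=\max(|\theta_i^*-\theta|,|S^i-S|)$. On $\mathcal G$, if $S^i\in\mathcal S'$ and $d_i\le u$, then (1) and (11) give
$$\|\mathcal R^i\|\ge c_1\min(1,\Delta_i)-2u .$$
Let $C_0u\le w\le1$. If also $\Delta_i\ge w$, the right side is at least $c_1\min(1,\Delta_i)/2$.

Thus $\Delta_i\ge1$ forces $\|\mathcal R^i\|\ge c_1/2$, and by (8) this has probability smaller than every power of $n$. If instead $\Delta_i<1$ and $2^kw\le\Delta_i<2^{k+1}w$, $k\ge0$, then
$$|S^i-S|\le2^{k+1}w,\qquad\|\mathcal R^i\|\ge c_12^{k-1}w .$$
By (8) and (2), this has conditional probability at most $C2^{kp}V(w)\exp\{-c(2^kw\sqrt n)^{2/\tau}\}$. Since $w\sqrt n\ge1$, summing over $k$ gives
$$P[d_i\le u,\ \Delta_i\ge w\,|\,\mathbf X]\le CV(w)\exp\{-c(w\sqrt n)^{2/\tau}\}+\omega_n .\tag{12}$$
Part b) follows, because there $\Delta_i\ge w$ always holds.

For a), if $C_0u>1$ then $V(u)\ge C_0^{-p}$ and there is nothing to prove. Otherwise use (12) with $w=C_0u$, and add $P[\Delta_i<w\,|\,\mathbf X]\le CV(w)$, which is (8) with $t=0$. By (2), $V(w)\le CV(u)$ and $\omega_n\le Cn^{-\kappa/2}\le CV(u)$. □

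**Proof of Proposition 5.1:** For a regular design,
$$\nu_\theta(u)\ge N(u/2)^m\quad(a_n\le u\le1),\qquad\nu_\theta(u)\le N(3u)^m\quad(u\ge a_n).$$
Since $r_n\ge\max(a_n,\epsilon_n(N))$, (3) gives $\nu_\theta(2r_n)V(2r_n)\ge1$. This also holds when $2r_n>1$, since then the product is $N$. By Lemma 6.4, $\min_id_i\le K_2r_n$ with probability at least $1-\alpha$, and we may take $K_2\ge K_0$.

Let $K\ge C_0K_2$ and $w_k=2^kKr_n$. Apply Lemma 6.5 b), with $u=K_2r_n$ and $w=w_k$, to the inputs with $w_k<|\theta_i^*-\theta|\le2w_k$. There are at most $N(6w_k)^m$ of them. Therefore
$$P_\theta\big[|\hat\theta_{MMDE}-\theta|>Kr_n\big]\le2\alpha+N\omega_n+C\sum_{k\ge0}Nw_k^mV(w_k)\,e^{-c(w_k\sqrt n)^{2/\tau}} .$$
Put $\Lambda=\ln(e+N/N_*)\ge1$. Then $N/N_*\le e^\Lambda$ and $(w_k\sqrt n)^{2/\tau}\ge(2^kK)^{2/\tau}\Lambda$. Use (4) and absorb the power of $w_k\sqrt n$ in the exponential. The last term is then at most
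$$C\sum_{k\ge0}\exp\big\{-\Lambda\,[c(2^kK)^{2/\tau}-1]\big\},$$
which is less than $\alpha$ for large $K$. Also $N\omega_n\le n^A\omega_n\to0$. As $\alpha$ is arbitrary, the bound follows.

If $N_{rep}=1$, then $a_n=N^{-1/m}\le\epsilon_n(N)$. If $N\le N_*$, then $\Lambda$ is bounded and $\epsilon_n(N)\ge n^{-1/2}$. This proves the last statement. □

**Proof of Proposition 5.2:** Write $\epsilon=\epsilon_n(N)$, so $n^{-1/2}\le\epsilon\le1$, and let $\eta\le1/2$. Define $u(\theta)$ as the first of the numbers $\epsilon,2\epsilon,4\epsilon,\dots$ for which $\nu_\theta(u)V(u)\ge1$. It exists, because the product equals $N$ for $u\ge1$.

By Lemma 6.4, $\min_id_i\le Ku(\theta)$ with probability at least $1-\alpha$, and we may take $K\ge K_0$. If in addition $|\hat\theta_{MMDE}-\theta|\le\eta\epsilon$, then one of $\nu_\theta(\eta\epsilon)$ inputs has $d_i\le Ku(\theta)$. By Lemma 6.5 a) and (2),
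$$P_\theta\big[|\hat\theta_{MMDE}-\theta|\le\eta\epsilon\big]\le2\alpha+C\,\nu_\theta(\eta\epsilon)\,V(u(\theta)).$$
If $u(\theta)>\epsilon$, its minimality gives $\nu_\theta(\epsilon)V(u(\theta)/2)<1$, and so $\nu_\theta(\epsilon)V(u(\theta))<2^p$. Whether or not $u(\theta)=\epsilon$, it follows that
$$\nu_\theta(\eta\epsilon)V(u(\theta))\le\nu_\theta(\eta\epsilon)V(\epsilon)+2^p\,\frac{\nu_\theta(\eta\epsilon)}{\nu_\theta(\epsilon)},\tag{13}$$
with $0/0=0$.

By (3), the first term on the right of (13) has integral over $\Theta$ at most $N(2\eta\epsilon)^mV(\epsilon)=(2\eta)^m$.

For the second term, partition $\Theta$ in at most $(3/\epsilon)^m$ cubes of side at most $\epsilon/2$. Let $n_i$ be the number of inputs in the cube that contains $\theta_i^*$. If $|\theta-\theta_i^*|\le\eta\epsilon$, all these inputs are within $\epsilon$ of $\theta$. Also $\sum_i1/n_i$ is the number of occupied cubes. Hence
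$$\int_\Theta\frac{\nu_\theta(\eta\epsilon)}{\nu_\theta(\epsilon)}\,d\theta\le\sum_{i=1}^N\frac{(2\eta\epsilon)^m}{n_i}\le(6\eta)^m .$$
The integral in the proposition is thus at most $2\alpha+C\eta^m$, with $C$ depending on $\alpha$ but not on $\eta$ or the design. Choose $\alpha$ small, and then $\eta$. □

**Proof of Corollary 5.1:** The first claim is a case of Proposition 5.1. For $N\le N_*$, (3) and (4) give $\sqrt n\,\epsilon_n(N)\ge(N_*/N)^{1/(m+p)}$. The second claim then follows from Proposition 5.2. □

**Proof of Proposition 5.3:** a) Let $T=S_1$ for the MDE. For common random numbers let $T=S_1-S_1^*$, with $S_1^*$ the mean of $\mathbf Z^*$. The variable $T$ is centered normal. Its variance has exact order $n^{-D}$, by (6) and by (9) with $x=\mathbf 1$ and $B=\{1,\dots,n\}$.

Recall that $J_1=-\phi$. By (1), (6), (8) and $(\mathcal B1)$, the criterion being minimized equals
$$\|F_{\theta^*}-F_\theta+T\,\phi\circ\psi_\theta\|+o_P(n^{-D/2}),\tag{14}$$
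uniformly over $|\theta^*-\theta|\le n^{-D/4}$. Expression (14) is at least $\phi(0)|T|-C|\theta^*-\theta|-o_P(n^{-D/2})$.

Choose $e$ with $e\cdot v_\theta(0)=1$. For a small fixed $\lambda>0$,
$$\|\phi\,(1-\lambda\,e\cdot v_\theta)\|=\phi(0)-c_2,\qquad c_2>0 .$$
Indeed, $e\cdot v_\theta\ge1/2$ on an interval around $0$. Outside that interval $\phi$ is bounded away from $\phi(0)$, and $\phi\,e\cdot v_\theta$ is bounded.

The gradient $\nabla_\theta F_\theta(x)=-(\phi v_\theta)(\psi_\theta(x))$ is jointly continuous and tends to $0$ as $|x|\to\infty$, uniformly on $\Theta$. Thus $\theta\mapsto F_\theta$ is differentiable in $\|\cdot\|$. At $\theta^*=\theta+\lambda Te$, expression (14) is therefore $(\phi(0)-c_2)|T|+o_P(n^{-D/2})$.

Comparing the two estimates, any minimizer satisfies
$$|\tilde\theta-\theta|\ge\min\big\{n^{-D/4},\ c|T|-o_P(n^{-D/2})\big\}.$$
This proves a).

b) The criterion differs by at most $\|\mathcal R\|=o_P(1)$ from $\|F_{\theta^*}-M(\theta,S)\|$, which is continuous in $\theta^*$. As $s\to\infty$,
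$$\sup\,[F_\theta-M(\theta,s)]\to1,\qquad\sup\,[M(\theta,s)-F_\theta]\to0 .$$
Fix a large $s$ and replace $F_\theta$ by $F_{\theta+te_1}=F_\theta(\cdot-\beta t)$, with $t>0$ small. The second supremum changes by $O(t)$. The first is positive and attained, and the c.d.f. decreases strictly at every point, so the first decreases strictly. Hence, on an event of positive probability determined by $S$, a neighborhood of $\theta$ is bounded away from the minimum of the limiting criterion. So the MDE is not consistent. □

**Proof of Proposition 5.4:** In both cases $\Sigma\succeq\sigma^2I$ for a fixed $\sigma>0$. Let $\theta$ be the given interior point, $\theta'=\theta+te_1$ with $t$ small, and
$$T(z)=\psi_{\theta'}(Q_\theta(z))=z+\delta(z).$$
We have $Q_\theta(T(z))=Q_\theta(z)-\beta t$ and $T'(z)=Q_\theta'(z)/Q_\theta'(T(z))$. The assumptions give $|\delta|\le C|t|$ and $|\ln T'|\le C|t|$.

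After the change of variables $\psi_\theta$, the Kullback–Leibler divergence of $\mathbf X(\theta)$ from $\mathbf X(\theta')$ is
$$E\big[\boldsymbol\delta^T\Sigma^{-1}\mathbf Z\big]+\tfrac12E\big[\boldsymbol\delta^T\Sigma^{-1}\boldsymbol\delta\big]-nE\ln T'(Z_1),\qquad\boldsymbol\delta=(\delta(Z_i))_{i\le n}.$$
Gaussian integration by parts shows that the first term is $nE\delta'(Z_1)$. The divergence is therefore at most
$$\frac n{2\sigma^2}E\delta(Z_1)^2+nE\big[\delta'(Z_1)-\ln(1+\delta'(Z_1))\big]\le Cnt^2 .$$
Take $t=2\eta n^{-1/2}$ with $\eta$ small. By Pinsker's inequality the total variation distance is at most $1/2$, and the two-point bound gives the result. Simulations add only a randomization whose law does not depend on $\theta$. □

**Proof of Proposition 4.1:** Put $y=gz/2$ and $A(z)=1+.8\tanh y$. Then $Q_\theta'=b(1+z^2)^kq(z)$, where
$$q(z)=.8\,y\,\mathrm{sech}^2y+A(z)\frac{1+(2k+1)z^2}{1+z^2}\ \ge\ 1+.8\,(\tanh y+y\,\mathrm{sech}^2y).$$
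The maximum of $|\tanh y+y\,\mathrm{sech}^2y|$ is attained at, and equals, the root $1.199\ldots$ of $y\tanh y=1$. Thus $q\ge.04$, and $Q_\theta'$ is bounded below. Since $\nabla_\theta Q_\theta$ grows polynomially, $(\mathcal B1)$ holds. The ratio $Q_\theta''/Q_\theta'=2kz/(1+z^2)+q'/q$ is bounded. The coordinate $a$ gives $(\mathcal L)$ and $v_\theta(0)\ne0$.

*$(\mathcal B2)$.* Because $k>0$, as $z\to+\infty$,
$$Q_\theta(z+t)=1.8\,b\,z^{2k+1}\big[1+(2k+1)t/z+o(1/z)\big].$$
So $Q_\theta(\cdot+t)=Q_{\theta'}$ forces $k=k'$, $b=b'$ and $t=0$. The values at $z=0$ and $z=1$ then give $a=a'$ and $g=g'$.

*$(\mathcal B3)$.* Suppose that $e\cdot\nabla_\theta Q_\theta=P\,Q_\theta'$ for a polynomial $P$ of any degree, where $e=(e_a,e_b,e_g,e_k)$. Dividing by $(1+z^2)^k$,
$$e_a(1+z^2)^{-k}+e_bzA+.4\,e_gbz^2\mathrm{sech}^2y+e_kbzA\ln(1+z^2)=bPq .\tag{15}$$
Define the rational function
$$\varrho(z)=bP(z)\frac{1+(2k+1)z^2}{1+z^2}-e_bz .$$
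As $z\to\pm\infty$, (15) gives
$$e_a(1+z^2)^{-k}+(1\pm.8)\,e_kbz\ln(1+z^2)=(1\pm.8)\,\varrho(z)+O(e^{-g|z|/2}).$$
A non-zero rational function is asymptotic to the same multiple of an integer power of $z$ at both ends of the line. Hence $e_k=0$. If $e_a\ne0$, then $|\varrho(z)/\varrho(-z)|\to1/9$ as $z\to+\infty$, which is impossible for the same reason. So $e_a=0$. Then $\varrho$ is exponentially small, and therefore identically zero:
$$bP(z)\,[1+(2k+1)z^2]=e_bz(1+z^2).$$
Evaluating at $z=\mathrm i/\sqrt{2k+1}$ and using $k>0$ gives $e_b=0$, and so $P=0$. Finally (15) gives $e_g=0$. □

## References

[1] Alquier, P., Fermanian, J.-D. and Poignard, B. (2026) Estimation of time series by Maximum Mean Discrepancy. arXiv:2601.11233.

[2] Angelini, D. (2026) Distribution-based inference on self-similarity under long-range dependence via Grünwald–Letnikov filtering. arXiv:2606.27932.

[3] Biau, G., Cérou, F. and Guyader, A. (2015) New insights into Approximate Bayesian Computation. *Ann. Inst. H. Poincaré Probab. Statist.* **51**, 376-403.

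[4] Breuer, P. and Major, P. (1983) Central limit theorems for non-linear functionals of Gaussian fields. *J. Multiv. Anal.* **13**, 425-441.

[5] Cover, T. M. and Hart, P. E. (1967) Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13**, 21-27.

[6] Dehling, H. and Taqqu, M. S. (1989) The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* **17**, 1767-1783.

[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002) *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[8] Haynes, M. A., MacGillivray, H. L. and Mengersen, K. L. (1997) Robustness of ranking and selection rules using generalised g-and-k distributions. *J. Statist. Plan. Infer.* **65**, 45-66.

[9] Ho, H.-C. and Hsing, T. (1996) On the asymptotic expansion of the empirical process of long-memory moving averages. *Ann. Statist.* **24**, 992-1024.

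[10] Janson, S. (1997) *Gaussian Hilbert Spaces.* Cambridge University Press.

[11] Lawless, C., Robert, C. P., Rousseau, J. and Ryder, R. J. (2023) Asymptotics of approximate Bayesian computation when summary statistics converge at heterogeneous rates. arXiv:2311.10080.

[12] Legramanti, S., Durante, D. and Alquier, P. (2025) Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.* **53**; arXiv:2206.06991.

[13] Loosveldt, L., Nachit, Y., Nourdin, I. and Tudor, C. (2025) Absolute continuity of finite-dimensional distributions of Hermite processes via Malliavin calculus. arXiv:2509.21169.

[14] Massart, P. (1990) The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Prob.* **18**, 1269-1283.

[15] Moldavskaya, E. (2026) Malliavin smoothness of Hermite processes of arbitrary order and their Wiener integrals. arXiv:2609.13320.

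[16] Pakes, A. and Pollard, D. (1989) Simulation and the asymptotics of optimization estimators. *Econometrica* **57**, 1027-1057.

[17] Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* **1206**, 167-241. Springer.

[18] Stein, E. M. and Wainger, S. (2001) Oscillatory integrals related to Carleson's theorem. *Math. Res. Lett.* **8**, 789-800.

[19] Wolfowitz, J. (1957) The Minimum Distance Method. *Ann. Math. Statist.* **28**, 75-88.

[20] Wu, W. B. (2003) Empirical processes of long-memory sequences. *Bernoulli* **9**, 809-831.

[21] Yatracos, Y. G. (2021) Learning with Matching in Data-Generating Experiments. Manuscript dated June 20, 2021.
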